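# When Does Kronecker Trend Filtering Attain the Parametric Rate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker trend filtering (KTF) of order $k$ fits a tensor product discrete spline to data on a $d$-dimensional lattice with $n$ points. Its worst-case rates were found by Sadhanala, Wang, Hu and Tibshirani (2021). We determine how far these rates improve when the signal is itself such a spline, with a bounded number of well-separated knots. KTF attains the parametric rate $n^{-1+o(1)}$ if and only if $d<2(k+1)$ and $(k,d)$ is none of the three pairs $(1,2)$, $(1,3)$, $(2,5)$. At these pairs the rates are $n^{-12/13}$, $n^{-6/7}$ and $n^{-14/15}$, up to factors $n^{o(1)}$. For splines with parallel knots we find the exponent for every $k$ and $d$. The lower bounds hold at a spline with one knot, even when an oracle tunes KTF after seeing the data and the signal.

## 1 Introduction

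We observe a signal in Gaussian noise on a lattice with $n=N^d$ points,
$$
y(x)=\theta_0(x)+\epsilon(x),\qquad x\in[N]^d,\qquad \epsilon\sim N(0,I_n),
$$
where $[N]=\{1,\dots,N\}$. When $d=1$, trend filtering has two kinds of guarantee. It is minimax over total variation classes, and it estimates a spline with a few separated knots almost as well as if the knots were known. Sadhanala et al. (2021) extended the first guarantee to all dimensions. They expected the second to extend only in part, with some cases of failure. This paper identifies those cases.

### 1.1 Review: Kronecker trend filtering

Fix $k\ge0$, and put $m=k+1$ and $s=m/d$. Write $(\Delta v)(b)=v(b+1)-v(b)$. Let $D_j$ apply $\Delta^m$ in coordinate $j$, and let $D$ stack $D_1,\dots,D_d$. The KTF estimator is
$$
\hat\theta_\lambda=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|_2^2+\lambda\|D\theta\|_1 .
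$$
Under the canonical scaling $\|D\theta_0\|_1=O(n^{1-s})$, its worst-case mean squared error is $n^{-s}$ for $s\le1/2$ and $n^{-2s/(2s+1)}$ for $s>1/2$, up to log factors. These are also the minimax rates.

### 1.2 Related work

**Fast rates.** For $d=1$, nearly parametric rates are due to Dalalyan et al. (2017), Guntuboyina et al. (2020) and Ortelli and van de Geer (2021a), among others. The closest work to ours is Chatterjee and Goswami (2021), on $k=0$, $d=2$. They showed that ideally constrained total variation denoising has rate $n^{-3/4}$, up to logs, on images made of a few rectangles. Zhang (2026) obtained this rate for the penalized estimator. We know of no earlier sharp rates for KTF on splines with $k\ge1$ and $d\ge2$. Ortelli and van de Geer (2021b) prove fast rates for a different penalty, built from mixed differences.

**Techniques.** We start from the Bregman distance argument of Burger and Osher (2004), with an interpolating vector as in Ortelli and van de Geer (2021a). We expand the noise in tensor products of the multiwavelets of Alpert (1993). Controlling a second moment near a knot is familiar from super-resolution (Candès and Fernandez-Granda, 2013). Crossing knots are handled by a Campanato-type iteration, borrowed from regularity theory. The lower bounds use versions of the noise barrier and large signal bias of Bellec (2018), and extend Chatterjee and Goswami's idea of perturbing the signal along its jump.

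### 1.3 Summary and outline

- Section 2 defines the spline classes.
- Section 3 gives upper and lower bounds, and characterizes the pairs $(k,d)$ for which KTF is nearly parametric. It also shows that for $s<1/2$, no fixed function outside the null space of the penalty is estimated faster than $n^{-2s}$.
- Section 4 lists what remains open. All proofs are in the appendices.

## 2 Spline classes

For an integer $b$, let
$$
g_b(x)=\binom{x-b-1}{k}1\{x>b\},\qquad\text{so that}\qquad \Delta^m g_b=e_b ,
$$
where $e_b$ is a standard basis vector. The functions $N^{-k}g_b$ and the polynomials of degree at most $k$ span the falling factorial space. Its tensor products underlie the continuous-time form of KTF.

Fix $\delta\in(0,1/3]$. The class $\mathcal S$ consists of all $\theta$ for which there are knot sets $A_1,\dots,A_d\subseteq[N-m]$ such that:

1. distinct elements of $A_j\cup\{0,N\}$ are at least $\delta N$ apart;
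2. $(D_j\theta)(x)=0$ unless $x_j\in A_j$;
3. $\|D\theta\|_\infty\le N^{-k}/\delta$.

These are tensor product discrete splines with boundedly many knots, and they obey the canonical scaling. For $k\le1$ they are ordinary tensor product splines.

Let $\mathcal S^{\parallel}\subseteq\mathcal S$ be the subclass with parallel knots, meaning $A_2=\dots=A_d=\emptyset$. It contains the one-knot spline
$$
\theta^*(x)=N^{-k}g_{\lfloor N/2\rfloor}(x_1).
$$

Least squares over all admissible knot sets has error $O_{\mathbb P}(\log n/n)$ on $\mathcal S$, since it searches polynomially many subspaces of bounded dimension. Any polynomial loss relative to $1/n$ is therefore due to KTF.

## 3 Estimation theory

Throughout, $n\to\infty$ with $k,d,\delta$ fixed. Define
$$
\alpha=\begin{cases}
2s & \text{if } s<1/2,\\
1-\min\{d-1,4\}/d^2 & \text{if } s=1/2,\\
12/13,\ \ 6/7,\ \ 14/15 & \text{if } (k,d)=(1,2),\ (1,3),\ (2,5),\text{ respectively},\\
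1 & \text{for all other } s>1/2,
\end{cases}
$$
and put $\lambda^*=n^{s-\alpha/2}$.

### 3.1 Upper bounds on estimation risk

**Theorem 1.** *Fix $\eta>0$ and take $\lambda=n^\eta\lambda^*$. There is a constant $C$ such that, with probability tending to one uniformly over $\theta_0\in\mathcal S^\parallel$,*
$$
\frac1n\|\hat\theta_\lambda-\theta_0\|_2^2\le Cn^{-\alpha+2\eta}.
$$
*The same holds uniformly over all of $\mathcal S$, except possibly when*
$$
k=1,\ d\in\{4,5,6\},\qquad\text{or}\qquad k\ge2,\ d=2k+3. \tag{1}
$$

The tuning parameter does not depend on the signal. Every pair in (1) has $s\le1/2$.

### 3.2 Lower bounds on estimation risk

**Theorem 2.** *Let $\theta_0=\theta^*$. For all $k\ge0$, $d\ge1$ and $\eta>0$, with probability tending to one,*
$$
\inf_{\lambda\ge0}\frac1n\|\hat\theta_\lambda-\theta_0\|_2^2\ge n^{-\alpha-\eta}.
$$

The infimum is inside the event, so the theorem covers every rule for choosing $\lambda$. The two theorems give the following characterization.

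**Corollary 1.** *KTF can be tuned, for every $\eta>0$, to have mean squared error $O_{\mathbb P}(n^{-1+\eta})$ uniformly over $\mathcal S$ if and only if*
$$
d<2(k+1)\quad\text{and}\quad(k,d)\notin\{(1,2),(1,3),(2,5)\}.
$$

For $s<1/2$ the lower bound is not specific to splines.

**Theorem 3.** *Let $s<1/2$, and let $\theta_0(x)=f(x/N)$, where $f$ is Riemann integrable on $[0,1]^d$. Suppose $f$ is not almost everywhere equal to a polynomial of degree at most $k$ in each variable. Then for some $c>0$, with probability tending to one,*
$$
\inf_{\lambda\ge0}\frac1n\|\hat\theta_\lambda-\theta_0\|_2^2\ge cn^{-2s}.
$$

In this regime, the best possible rate at such a function is thus the square of the worst-case rate.

**Remark 1.** Here is the reason for the exceptional rates. A knot can be spread over nearby sites without changing the penalty in its own direction. KTF uses this freedom to fit noise in a thin slab around the knot. For $k\le1$, spreading changes the fit only inside the slab, and a polynomial loss results for all $2\le d\le2m$.

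For $k\ge2$, spreading increases the second moment of the knot, which changes the fit far from the slab. This resistance leaves a total squared error of
$$
N^{[2-(m-2)(2m-d)]_+/m}\qquad(d\le2m).
$$
The exponent is positive only when $d=2m$ or $(m,d)=(3,5)$.

### 3.3 Summary of rates

| Regime | Worst case, canonical scaling | Splines with parallel knots | All of $\mathcal S$ |
|---|---|---|---|
| $s<1/2$ | $n^{-s}$ | $n^{-2s}$ | same, outside (1) |
| $s=1/2$ | $n^{-1/2}$ | $n^{-1+\min\{d-1,4\}/d^2}$ | same, outside (1) |
| $(k,d)=(1,2)$ | $n^{-2/3}$ | $n^{-12/13}$ | same |
| $(k,d)=(1,3)$ | $n^{-4/7}$ | $n^{-6/7}$ | same |
| $(k,d)=(2,5)$ | $n^{-6/11}$ | $n^{-14/15}$ | same |
| other $s>1/2$ | $n^{-2s/(2s+1)}$ | $n^{-1}$ | same |

*Table 1: Rates of optimally tuned KTF, up to $n^{o(1)}$. The second column is from Sadhanala et al. (2021). "Same" refers to the third column.*

## 4 Discussion

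The known failure of total variation denoising on rectangles might suggest that KTF is never parametric for $d\ge2$. In fact it is nearly parametric throughout $s>1/2$, apart from three pairs. Bilinear KTF on images is one of the exceptions, whereas biquadratic KTF is not.

For the pairs in (1) we have not determined the exponent when knots cross, and it may be smaller than $\alpha$. We have not identified the $n^{o(1)}$ factors. Oblique knots, and ordinary splines of degree $k\ge2$, lie outside $\mathcal S$ and need a separate analysis.

## References

- Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*
- Bellec, P. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv preprint.
- Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems.*
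- Candès, E. and Fernandez-Granda, C. (2013). Super-resolution from noisy data. *J. Fourier Anal. Appl.*
- Chatterjee, S. and Goswami, S. (2021). New risk bounds for 2D total variation denoising. *IEEE Trans. Inform. Theory.*
- Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli.*
- Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.*
- Ortelli, F. and van de Geer, S. (2021a). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.*
- Ortelli, F. and van de Geer, S. (2021b). Tensor denoising with trend filtering. arXiv:2101.10692.
- Sadhanala, V., Wang, Y.-X., Hu, A. and Tibshirani, R. (2021). Multivariate trend filtering for lattice data. arXiv:2112.14758.
- Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.

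## A Proofs

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ if $a\le C_\zeta n^\zeta b$ for every $\zeta>0$. Constants never depend on $n$, $\lambda$ or the choice of $\theta_0\in\mathcal S$, and $n$ is taken large. Put
$$
L=n^{1-\alpha},\qquad p=\frac{d-1}{2m},\qquad q=\frac d{2m},\qquad\text{so that}\quad\lambda^*=N^{m-d/2}\sqrt L .
$$
A *$j$-line* is a lattice line parallel to axis $j$. The *stencil* of $(\Delta^mv)(b)$ is $\{b,\dots,b+m\}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$.

### A.1 A basic inequality

Let $\lambda>0$, $\hat\theta=\hat\theta_\lambda$ and $h=\hat\theta-\theta_0$. The optimality conditions give a vector $\hat z$ with
$$
\epsilon-h=\lambda D^{\mathsf T}\hat z,\qquad\|\hat z\|_\infty\le1,\qquad\langle\hat z,D\hat\theta\rangle=\|D\hat\theta\|_1. \tag{2}
$$

Suppose $\theta_0\in\mathcal S$. Let $R$ be the power of two in $(\delta N/16,\delta N/8]$, and write $W_t(a)=\{a-t,\dots,a+t\}$. The windows $W_{2R}(a)$, $a\in A_j$, are disjoint and lie in $[N]$.

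For each $j$-line and each $a\in A_j$, let $\varsigma\in\{\pm1\}$ be the sign of $D_j\theta_0$ at $a$, with $\varsigma=1$ if that entry is zero. On this line set $z^0(b)=\varsigma\chi(2(b-a)/R)$ for $b\in W_{2R}(a)$, and $z^0=0$ outside these windows. Then
$$
\|z^0\|_\infty\le1,\qquad\langle z^0,D\theta_0\rangle=\|D\theta_0\|_1,\qquad\|D^{\mathsf T}z^0\|_2\lesssim N^{d/2-m}.
$$
Define the nonnegative quantities
$$
B=\|D\hat\theta\|_1-\langle z^0,D\hat\theta\rangle,\qquad E=\lambda\big(\|D\theta_0\|_1-\langle\hat z,D\theta_0\rangle\big),\qquad M=B+N^{d/2-m}\|h\|_2 .
$$
The sum of $|D\hat\theta|$ over entries with $z^0\cdot D\hat\theta\le0$ is at most $B$. These include all entries at distance at least $R/2$ from the knots. They also include all *wrong-sign* entries, meaning those in $W_{2R}(a)$ with sign $-\varsigma$.

We normalize by setting
$$
X=\|h\|_2/\sqrt L,\qquad Y=\lambda^*M/L=X+\lambda^*B/L,\qquad\Lambda=\lambda^*/\lambda .
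$$
Since $\lambda\langle\hat z-z^0,Dh\rangle=E+\lambda B$, (2) gives
$$
\|h\|_2^2+E+\lambda B=\langle\epsilon,h\rangle-\lambda\langle D^{\mathsf T}z^0,h\rangle .
$$
Hence
$$
X^2+E/L+Y/\Lambda\le\langle\epsilon,h\rangle/L+CX/\Lambda . \tag{3}
$$

### A.2 Decomposition of the noise

In coordinate $j$, cut $[N]$ between $a$ and $a+1$ for each $a\in A_j$, and call the pieces *roots*. Halve the roots repeatedly, as evenly as possible, down to singletons.

Let $P_I$ be the orthogonal projection onto polynomials of degree at most $k$ on $I$, extended by zero. For an interval $I$ with halves $I',I''$, put $\Pi_I=P_{I'}+P_{I''}-P_I$, omitting the last term if $I$ is a root. The $\Pi_I$ are orthogonal projections of rank at most $2m$ that sum to the identity.

For a box $Q=I_1\times\dots\times I_d$, let $\Pi_Q=\bigotimes_j\Pi_{I_j}$. There are at most $n$ boxes. With probability tending to one, therefore, $\|\Pi_Q\epsilon\|_2\le\log n$ for all $Q$. We work on this event, which does not involve $\lambda$.

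Fix a power of two $t_0\ge8m$. Label each interval $I$ in coordinate $j$ as follows.

- Record the power of two $\ell$ with $\ell\le|I|<2\ell$.
- If $I\subseteq W_R(a)$ for some $a\in A_j$, record $a$ and the least power of two $t\ge t_0$ with $I\subseteq W_t(a)$. Otherwise record $t=N$.

A *group* is the set of boxes with given labels in all coordinates. There are $O(\log^{2d}n)$ groups, so
$$
\langle\epsilon,h\rangle\lessapprox\max_{\text{groups}}\Sigma,\qquad\text{where }\Sigma=\sum_{Q\text{ in the group}}\|\Pi_Qh\|_2 . \tag{4}
$$

Fix a group, with labels $\ell_j,t_j$, and order the coordinates so that $t_1\le\dots\le t_d$. Its boxes have bounded overlap, and their number is $O(\prod_jt_j/\ell_j)$. Put
$$
\tau_j=t_j/N,\qquad\tau=\prod_j\tau_j,\qquad O_j=\frac{\lambda^*}{L}\,\ell_j^{-m}(\ell_1\cdots\ell_d)^{1/2}\,\Sigma .
$$
If $d=1$, set $\tau_2=1$. The following lemma is proved in Appendix B.

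**Lemma 1.** *If $t_j=N$, then $O_j\lesssim Y$. In general:*

- *(a) $O_j\lesssim Y+\tau_j^{-m}\sqrt\tau\,X$.*
- *(b) $O_j\lesssim Y+\sqrt{n/L}\;\tau/\tau_j$.*
- *(c) If $k\ge1$ and $\tau_j\le\rho\le1$, then $O_j\lesssim(\rho/\tau_j)^2(Y+\rho^{1/2-m}X)$.*
- *(d) If $k\ge2$, then $O_1\lessapprox Y\tau_2/\tau_1^2$, $O_2\lessapprox Y/\tau_2$, and $O_j\lessapprox Y$ for $j\ge3$.*

We combine these bounds through geometric means. For $d\le2m$,
$$
\Sigma/L\lesssim L^{-1/2}(\sqrt\tau X)^{1-q}\prod_{j}O_j^{1/(2m)}, \tag{5}
$$
$$
\Sigma/L\lesssim L^{-1/2}\,\tau_1^{m-d/2}\,O_1^{1-p}\prod_{j\ge2}O_j^{1/(2m)} . \tag{6}
$$
To check (5), insert the definition of $O_j$ and use the Cauchy–Schwarz bound $\Sigma\lesssim(\prod_jt_j/\ell_j)^{1/2}\|h\|_2$, raised to the power $1-q$. For (6), the product of powers of the $O_j$ equals $(\lambda^*/L)\ell_1^{d/2-m}\Sigma$, and $\ell_1\lesssim t_1$.

For $d>2m$ we have $\lambda^*=1$. Since every $\ell_j\ge1$,
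$$
\Sigma/L\le\prod_{j\in J}O_j^{1/(2m)}\qquad\text{whenever }|J|=2m. \tag{7}
$$

### A.3 Proof of Theorem 1

It suffices to show $\Sigma/L\lessapprox Y+1$ for every group. Indeed, (3) and (4) with $\Lambda=n^{-\eta}$ then give
$$
X^2+n^\eta Y\le Cn^{\eta/2}(Y+1)+Cn^\eta X,
$$
so $X\lesssim n^\eta$, as required.

**Case $d>2m$.** By (7), we need $2m$ coordinates with $O_j\lessapprox Y$.

- With parallel knots there are at least $d-1\ge2m$.
- For $k\ge2$, Lemma 1(d) gives $d-2$ of them, which is enough when $d\ge2m+2$.
- For any $k$ and $j\ge2m$ we have $\tau\le\tau_j^{2m}$. Lemma 1(a) thus gives $d-2m+1$ of them, which is enough when $d\ge4m-1$. This covers $k=0$, $d\ge3$, and $k=1$, $d\ge7$.

**Case $d\le2m$, $k\ge2$.** By (6) and Lemma 1(d),
$$
\Sigma/L\lessapprox L^{-1/2}\,\tau_1^{-\gamma/2}\,\tau_2^{1-q}\,Y,\qquad\gamma=4(1-p)-(2m-d)=\frac{2-(m-2)(2m-d)}m .
$$
Here $L=N^{\max\{\gamma,0\}}$ and $1/N\le\tau_1\le\tau_2\le1$. The right side is therefore at most $Y$.

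**Case $d\le2m$, $k\le1$.** Let $J=\{j:O_j>C'Y\}$ for a large constant $C'$. For $j\in J$, the term $Y$ can be dropped from Lemma 1(a) and (b). Put $r=|J|$ and $\tau_J=\prod_{j\in J}\tau_j\ge\tau$. With parallel knots, $r\le1$. By (5) and Lemma 1(a),
$$
\Sigma/L\lesssim L^{-1/2}\,(Y/\sqrt{\tau_J})^{(d-r)/(2m)}\,X^{1-(d-r)/(2m)} . \tag{8}
$$
This step is valid for every $k$.

Recall that $X\le Y$. The right side of (8) is at most $Y$ if $r=0$ or $r=d$. It is also at most $Y$ if $r=1$ and $d=2m$, because then $\tau_J\ge1/N$ and $L=N^p$.

It remains to treat $k=1$, $d\in\{2,3\}$ and $0<r<d$. Here $L^{12}=(n/L)^{d-1}$. If $J=\{j\}$, then
$$
O_j\lesssim\min\{\tau_J^{-3/2}X,\sqrt{n/L}\}\le(\tau_J^{-3/2}X)^{(4-d)/3}(n/L)^{(d-1)/6}.
$$
In (5), with $\tau\le\tau_J$, the powers of $\tau_J$ and of $L$ cancel. This leaves
$$
\Sigma/L\lesssim X^{(4-d)/3}\,Y^p\le Y+1. \tag{9}
$$
If $r=2$ and $d=3$, then
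$$
\prod_{j\in J}O_j\lesssim\min\{X^2/\tau_J,\ (n/L)\tau_J\}\le X^{3/2}\tau_J^{-1/2}(n/L)^{1/4}.
$$
As $n/L=L^6$, (5) gives $\Sigma/L\lesssim L^{-1/8}X^{5/8}Y^{1/4}\le Y+1$. ∎

### A.4 Proof of Theorem 3

The distributional derivatives $\partial_j^mf$ do not all vanish. So there are $j$ and $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$ and $\int f\,\partial_j^m\varphi\ne0$. Let $z$ equal $\pm\varphi(x/N)$ in block $j$ and zero in the other blocks. With the right sign, summation by parts and convergence of Riemann sums give
$$
\|z\|_\infty\le1,\quad\langle z,D\theta_0\rangle\gtrsim N^{d-m},\quad\|D^{\mathsf T}z\|_2\lesssim N^{d/2-m},\quad\|\theta_0\|_2\lesssim\sqrt n, \tag{10}
$$
with constants depending on $f$. The next two steps use only (10) and hold for every $s$.

With probability tending to one, $\tfrac34\sqrt n\le\|\epsilon\|_2\le2\sqrt n$ and $|\langle\epsilon,\theta_0\rangle|\le\sqrt n\log n$. Consider any $\lambda\geq 0$ with $\|h\|_2\le c\sqrt n$, where $c$ is small. By (2), $\|\epsilon-h\|_\infty\le d2^m\lambda$, so
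$$
\lambda\gtrsim1. \tag{11}
$$
By (10), $\|D\hat\theta\|_1\ge\langle z,D\hat\theta\rangle\gtrsim N^{d-m}$. By (2) again,
$$
\lambda\|D\hat\theta\|_1=\langle\epsilon-h,\theta_0+h\rangle\lesssim\sqrt n\,(\|h\|_2+\log n).
$$
Therefore
$$
\lambda N^{d/2-m}\lesssim\|h\|_2+\log n . \tag{12}
$$
If $d>2m$, (11) and (12) give $\|h\|_2^2\gtrsim N^{d-2m}=n^{1-2s}$. This bound is trivial when $\|h\|_2>c\sqrt n$. ∎

### A.5 Proof of Theorem 2

Let $a=\lfloor N/2\rfloor$. The signal $\theta^*$ satisfies (10) with $z=z^0$, which settles $s<1/2$. By (2), $h$ and $\epsilon$ have the same mean, so $\|h\|_2^2$ is bounded below by a single $\chi_1^2$ variable for all $\lambda$. This settles $\alpha=1$.

There remain the three exceptional pairs and the case $d=2m$. Suppose that $X\le n^{-\eta/2}$ for some $\lambda$. We derive a contradiction on an event of probability tending to one that does not depend on $\lambda$.

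Put $\beta=p/(1-p)$. The table defines $t$ and $\kappa$. Its last column is the order, at $\lambda=\lambda^*$, of a width $w$ chosen in Step 3.

| Case | $L$ | $\lambda^*$ | $\beta$ | $t$ | $\kappa$ | $w$ |
|---|---|---|---|---|---|---|
| $(1,2)$ | $N^{2/13}$ | $N^{14/13}$ | $1/3$ | $\lceil N^{5/13}\rceil$ | $1$ | $N^{11/13}$ |
| $(1,3)$ | $N^{3/7}$ | $N^{5/7}$ | $1$ | $\lceil N^{1/7}\rceil$ | $1$ | $N^{11/14}$ |
| $(2,5)$ | $N^{1/3}$ | $N^{2/3}$ | $2$ | $1$ | $N^{1/3}$ | $N^{2/3}$ |
| $d=2m$, $k\le1$ | $N^p$ | $\sqrt L$ | $d-1$ | $1$ | $N^{1/(4m)}$ | $L$ |
| $d=2m$, $k\ge2$ | $N^{2/m}$ | $\sqrt L$ | $d-1$ | $1$ | $N^{m-2-1/m}$ | $L$ |

We use bumps in dimension $r=d$ or $d-1$. Fix a nonzero $\phi\in C_c^\infty((0,1)^r)$ with $|\phi|\le1$. Pack $\lfloor N/w\rfloor^r$ disjoint cubes $F$ of integer side $w$ into $[N]^r$, and let $\phi_F$ be $\phi$ rescaled to $F$. For $w$ above some constant $w_0$, we have $\|\phi_F\|_2\asymp w^{r/2}$. Any sum $\xi=\sum_F\pm\phi_F$ has $\|\xi\|_\infty\le1$ and $\|D_j\xi\|_\infty\lesssim w^{-m}$.

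**Step 1: the range of $\lambda$.** By (11) and (12), $\lambda\gtrsim1$ and $\Lambda\ge1$.

If $d<2m$, take $r=d$ and $w=\lceil NL^{-1/d}\rceil$, and give $\phi_F$ the sign of $\langle\epsilon,\phi_F\rangle$. By the law of large numbers, $\langle\epsilon,\xi\rangle\ge cnw^{-d/2}$ with probability tending to one. Then (2) gives
$$
\sqrt n\,\|h\|_2\ge\langle h,\xi\rangle\ge n\,(cw^{-d/2}-C\lambda w^{-m}).
$$
Since $nw^{-d}\asymp L$ and $X\to0$, this forces $\lambda\gtrsim w^{m-d/2}$. Equivalently,
$$
\Lambda^q\lesssim\sqrt L\qquad(d<2m). \tag{13}
$$

**Step 2: $E$ is small.** We claim that
$$
E/L=o(\kappa\Lambda^\beta). \tag{14}
$$
We first show that
$$
\frac{\langle\epsilon,h\rangle}L\lessapprox L^{-1/2}X^{1-q}Y^q+
\begin{cases}
L^{-1/2}N^{p/2}X^{1-p}Y^p & \text{if } d=2m,\\
X^{(4-d)/3}Y^p & \text{for }(1,2),(1,3),\\
X^{4/15}Y^{11/15} & \text{for }(2,5).
\end{cases} \tag{15}
$$
The knots are parallel, so the first two cases follow from (4), (8) and (9).

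For $(2,5)$, put $\rho=(X/Y)^{2/5}$. If $\rho\le\tau_1$, Lemma 1(a) gives $O_1\lesssim Y$, and (5) yields the first term of (15). Otherwise Lemma 1(c) gives $O_1\lesssim(\rho/\tau_1)^2Y$. Then (6) yields $\Sigma/L\lesssim(N\tau_1)^{-1/6}\rho^{2/3}Y\le X^{4/15}Y^{11/15}$. This proves (15).

Insert (15) into (3), and use Young's inequality in the form
$$
AY^\vartheta-Y/(2\Lambda)\lesssim(A\Lambda^\vartheta)^{1/(1-\vartheta)},\qquad 0<\vartheta<1 .
$$
When $d<2m$, the first term of (15) contributes $\lessapprox X$, by (13). We consider four cases.

- For $(1,2)$ and $(1,3)$, we obtain $E/L\lessapprox X^{1/3}\Lambda^\beta$.
- For $(2,5)$, we obtain $E/L\lessapprox X\Lambda^{11/4}\lesssim X\kappa\Lambda^2$, since (13) gives $\Lambda\lesssim N^{1/5}$.
- Let $d=2m$ and $\lambda\ge N^{1/(16m)}$. The first term of (15) is $Y/(\lambda\Lambda)$, which is absorbed by $Y/(2\Lambda)$. Thus $E/L\lessapprox X+X(N^p/L)^m\Lambda^\beta$. The factor $(N^p/L)^m$ equals $1$ for $k\le1$ and $N^{m-5/2}$ for $k\ge2$, so it is at most $\kappa$.
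- Let $d=2m$ and $\lambda<N^{1/(16m)}$. Here we argue directly from $E=\lambda N^{-k}\sum_{x'}(1-\hat z_1(a,x'))$, where $\hat z_1$ is the first block of $\hat z$. A term is nonzero only if $(D_1\hat\theta)(a,x')\le0$, which forces $|(D_1h)(a,x')|\ge N^{-k}$. Since $L\le N^{3/4}$, we get $E\lesssim\lambda N^k\|h\|_2^2\le\lambda N^{m-1/4}$. On the other hand $L\kappa\Lambda^\beta=N^m\lambda^{1-2m}$, so the ratio is $O(N^{-1/8})$.

As $X\le n^{-\eta/2}$, (14) follows in each case.

**Step 3: $E$ is large.** We spread the knot using two univariate profiles $\psi$ and $\psi_0$:
$$
\begin{aligned}
k=0:&\quad\psi=\psi_0=(g_{a-1}-g_a)/2,\\
k=1:&\quad\psi=\psi_0=(g_{a-t}-2g_a+g_{a+t})/(4N),\\
k\ge2:&\quad\psi=\frac{2^{-m}N^{-k}}{2m+1}\,e_a,\qquad\psi_0=\frac{N^{-k}}{2m+1}\sum_{|b-a|\le m}(g_b-g_a).
\end{aligned}
$$
For every $v\in[-1,1]$, the vector $N^{-k}e_a+\Delta^m(v\psi+\psi_0)$ is nonnegative and sums to $N^{-k}$.

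For $k\ge2$ we have $\|\psi_0\|_\infty\lesssim N^{-2}$, because second differences of $g_b$ in $b$ are $O(N^{k-2})$. In all cases,
$$
\|\psi\|_2\asymp\sqrt t\,(t/N)^k,\qquad\|\psi\|_1\lesssim\sqrt t\,\|\psi\|_2,\qquad N^{d-1}\big(\|\psi\|_2^2+\|\psi_0\|_2^2\big)\lesssim L\kappa^2 .
$$

Take $r=d-1$, give $\phi_F$ the sign of $\langle\epsilon,\psi\otimes\phi_F\rangle$, and set
$$
u=\psi\otimes\xi+\psi_0\otimes\mathbf 1 .
$$
Then $\|u\|_2\lesssim\sqrt L\kappa$ and $\|D_1(\theta^*+u)\|_1=\|D_1\theta^*\|_1$. Only the other directions add to the penalty, so
$$
\|D(\theta^*+u)\|_1-\|D\theta^*\|_1\lesssim\sqrt t\,\|\psi\|_2N^{d-1}w^{-m}. \tag{16}
$$

The mean of $K$ independent absolute standard normals exceeds $1/2$ except with probability $e^{-cK}$. So with probability tending to one, for all integers $w_0\le w\le N^{0.9}$ at once,
$$
\langle\epsilon,u\rangle\ge c\|\psi\|_2N^{d-1}w^{-(d-1)/2}-\sqrt L\,\kappa\log n . \tag{17}
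$$

Choose $w=\lceil(C_1\lambda\sqrt t)^{2/(2m-d+1)}\rceil$ with $C_1$ large. This lies in the allowed range, by Step 1 and the table. With this choice, $\lambda$ times the bound in (16) is at most half the first term in (17). By the table, that term has order
$$
\|\psi\|_2N^{d-1}(\lambda\sqrt t)^{-\beta}\asymp L\kappa\Lambda^\beta .
$$
Finally, (2) gives
$$
\lambda\|D(\theta^*+u)\|_1\ge\langle\epsilon-h,\theta^*+u\rangle=\lambda\|D\theta^*\|_1-E+\langle\epsilon-h,u\rangle .
$$
Combining these bounds,
$$
E/L\ge c\kappa\Lambda^\beta-C\kappa\big(X+L^{-1/2}\log n\big)\gtrsim\kappa\Lambda^\beta ,
$$
which contradicts (14). ∎

## B Technical lemmas

We use a standard norm equivalence: a polynomial $v$ of degree at most $k$ on an integer interval $I$ satisfies $\|v\|_\infty^2\lesssim\|v\|_2^2/|I|$. It implies that the entries of $P_I$ and $\Pi_I$ are $O(1/|I|)$.

Fix a knot $a$ and a sign $\varsigma$, and write $W_H=W_H(a)$. Let
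$$
\omega(b)=(b-a)(b-a+1),
$$
which is nonnegative on the integers. For a vector $v$ on $W_H$, put $\mu=\Delta^mv$ and
$$
V_H(v)=\sum_b\omega(b)|\mu(b)|,\qquad\mu^-=\sum_{b:\,\omega(b)>0}\max\{-\varsigma\mu(b),0\}.
$$
Both sums run over stencils contained in $W_H$. Below, $H$ and $t$ are powers of two that are at least $t_0$.

**Lemma 2.**

- *(i) If $H\ge2t_0$, then $V_{H/2}(v)\lesssim H^2\big(\mu^-+H^{-m}\|v\|_1\big)$.*
- *(ii) Let $k\ge2$, and let $P$ be the orthogonal projection onto vectors on $W_H$ whose $m$th differences vanish outside $\{a-1,a\}$. The entries of $P$ are $O(1/H)$, and $\|v-Pv\|_\infty\lesssim H^{k-2}V_H(v)$.*
- *(iii) If $k\ge2$ and $H\ge2t_0$, then $\max_{W_{H/2}}|v|\lesssim H^{-1}\|v\|_1+H^k\mu^-$.*

*Proof.* (i) Multiply the identity $|\mu|=\varsigma\mu+2\max\{-\varsigma\mu,0\}$ by $\omega(b)\chi((b-a)/H)$ and sum over $b$. This weight is $O(H^2)$, and its $m$th differences are $O(H^{2-m})$. Summation by parts in the first term gives the claim.

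(ii) A vector in the range of $P$ is polynomial on $\{x\le a\}$ and on $\{x>a\}$. The norm equivalence then bounds the diagonal of $P$, and hence all its entries. Put
$$
v'=\sum_b\mu(b)\big[g_b-g_a-(b-a)(g_a-g_{a-1})\big].
$$
Then $v-v'$ is in the range of $P$. The bracket is the error of linear extrapolation in $b$ from $a-1$ and $a$. Second differences of $g_b$ in $b$ are $O(H^{k-2})$ on $W_H$, so the bracket is $O(\omega(b)H^{k-2})$. Now use $v-Pv=v'-Pv'$.

(iii) Apply (ii) on $W_{H/2}$, and then (i). ∎

We apply this lemma to $h$ on lines, with $H\le2R$. Off the knots $Dh=D\hat\theta$, so the sum of $\mu^-$ over any family of parallel lines is at most $B$.

The next lemma controls $h$ where knots cross. Fix $a_j\in A_j$ for $j\le r$, and put
$$
U_t=W_t(a_1)\times\dots\times W_t(a_r)\times[N]^{d-r},\qquad\nu_r(t)=t^{-2}\sum_{j\le r}\ \sum_{j\text{-lines meeting }U_t}V_t(h).
$$

**Lemma 3.** *If $k\ge2$ and $t\le R$, then $\nu_r(t)\lessapprox(N/t)^{(3-r)_+}M$.*

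*Proof.* Lemma 2(i) gives $\nu_r(R)\lesssim M$.

Let $2t\le H\le R$. On $U_H$ put $v=h-P_1\cdots P_rh$, where $P_j$ is the projection of Lemma 2(ii) acting in coordinate $j$. These projections commute and are bounded on $\ell_1$. Telescoping the product and using Lemma 2(ii) gives
$$
\|v\|_{\ell_1(U_H)}\lesssim H^m\nu_r(H).
$$
For $j\le r$ we have $D_jv=D_jh$ wherever $\omega>0$. Thus $v$ and $h$ have the same $V_t$ and $\mu^-$ on each $j$-line.

Fix $j\le r$. Shrink the other $r-1$ windows from $W_H$ to $W_t$, one at a time. By Lemma 2(iii), each step multiplies the bound on the $\ell_1$ norm of $v$ by $O(t/H)$ and adds $O(H^mB)$. On the resulting set, the norm is
$$
\lesssim H^m\big[(t/H)^{r-1}\nu_r(H)+B\big].
$$
Apply Lemma 2(i) to the $j$-lines of this set, and sum over $j$. This gives
$$
\nu_r(t)\lesssim(t/H)^{r-3}\nu_r(H)+(H/t)^2B .
$$
Hence $\Phi(t)=(t/N)^{(3-r)_+}\nu_r(t)$ satisfies $\Phi(t)\le C\Phi(H)+C(H/t)^2B$.

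Given $\zeta>0$, iterate this with $H=\min\{R,Kt\}$, where $K\asymp n^{\zeta/2}$ is a power of two. The scale $R$ is reached in $O(1+1/\zeta)$ steps, so $\Phi(t)\le C_\zeta n^\zeta M$. ∎

**Proof of Lemma 1.** We bound $o_j=(L/\lambda^*)O_j$. Multiplication by $\lambda^*/L$ converts $M$, $N^{d/2-m}\|h\|_2$ and $N^{d-m}$ into $Y$, $X$ and $\sqrt{n/L}$, respectively.

Let $T$ be the product of the windows $W_{t_i}(a_i)$ of the group, with $[N]$ in place of the window when $t_i=N$. We have $\|\Pi_Qv\|_2\lesssim|Q|^{-1/2}\|v\|_{\ell_1(Q)}$, and the boxes have bounded overlap. Therefore
$$
o_j\lesssim\ell_j^{-m}\|h\|_{\ell_1(T)} . \tag{18}
$$

If $I_j$ is not a root, we may subtract a polynomial of degree at most $k$ on each $j$-line of $Q$ without changing $\Pi_Qh$. On an interval $I$, the vector $v-\sum_b\mu(b)g_b$ is such a polynomial, where $b$ runs over stencils in $I$. So the $\ell_1$ distance from $v$ to these polynomials is
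$$
\lesssim|I|^m\sum_b|\mu(b)| . \tag{19}
$$
For a knot $a$, this improves to
$$
\lesssim\sum_b\min\{|I|,|b-a|\}^m\,|\mu(b)| . \tag{20}
$$
If $I\subseteq\{x\le a\}$, this follows from the support of $g_b$. If $I\subseteq\{x>a\}$, first subtract the polynomial $\binom{x-b-1}{k}$ from $g_b$, which leaves a function supported on $\{x\le b\}$.

*The case $t_j=N$.* If $\ell_j\ge R/4$, then (18) gives $o_j\lesssim M$. Otherwise the intervals are not roots and lie at distance at least $R/2$ from all knots. Then (19) gives $o_j\lesssim B$. The bounds (a)–(d) for such $j$ follow.

From now on $t_j\le R$, so the intervals are not roots. Write $a=a_j$.

*Part (b).* On each $j$-line meeting $T$, sum $|D_j\hat\theta|$ against $\chi((b-a)/(2R))$, as in Lemma 2(i). The result is at most
$$
N^{-k}/\delta+CN^{-m}\|h\|_{\ell_1(\text{line})}
$$
plus twice the wrong-sign mass on the line. There are $O(N^{d-1}\tau/\tau_j)$ such lines, and $D_jh=D_j\hat\theta$ on the stencils in (19). Hence $o_j\lesssim M+N^{d-m}\tau/\tau_j$.

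*Parts (a) and (c).* By minimality of $t_j$, either $t_j\le\max\{t_0,8\ell_j\}$, or every point of $I_j$ is farther than $t_j/4$ from $a$. Suppose $k\ge1$. Stencils in $I_j$ then satisfy $(b-a)^2\le2\omega(b)$. In both alternatives, the weight in (20) is therefore $O(\ell_j^m\omega(b)/t_j^2)$. This gives
$$
o_j\lesssim t_j^{-2}\sum_{j\text{-lines meeting }T}V_{t_j}(h). \tag{21}
$$
For $t_j\le H\le R$, Lemma 2(i) on $W_{2H}$ and Cauchy–Schwarz yield
$$
o_j\lesssim(H/t_j)^2\Big[B+H^{1/2-m}\Big(\prod_{i\ne j}t_i\Big)^{1/2}\|h\|_2\Big].
$$
Taking $H=t_j$ gives (a), and taking $H\asymp\rho N$ gives (c).

For $k=0$, part (a) follows from (18) in the first alternative. In the second alternative (21) still holds, and the same argument applies.

*Part (d).* If $j\le r$ and $t_r\le R$, then (21) gives $o_j\lesssim(t_r/t_j)^2\nu_r(t_r)$. For $j\ge2$, apply Lemma 3 with $r=j$. For $j=1$, apply it with $r=2$ if $d\ge2$ and $t_2\le R$, and with $r=1$ otherwise. ∎
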